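\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\ka}{\underline{\kappa}}
\newcommand{\kb}{\overline{\kappa}}
\DeclareMathOperator{\Tan}{Tan}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{Sharp Logarithmic Lower Bound of the Worst-Case Generalization Error
of Bayesian Tensor Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a fixed true tensor, the Bayesian generalization error of CP decomposition is
$\lambda/n+o(1/n)$, and Yoshida and Watanabe bounded the real log canonical threshold
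$\lambda$ in terms of the format and the ranks alone. We prove that no bound of order $1/n$
holds uniformly in the true tensor. For an $I\times J\times K$ model with $H$ components,
where $I\ge J\ge K\ge3$ and $5\le H\le J$, the worst-case error has exact order $(\log n)/n$.
This holds for the Gaussian prior and for every smooth compactly supported prior that is
positive at the origin. The coefficient is $(1+o(1))H(I+J)/2$ as $H$ and $K$ grow.
In contrast, the Gaussian matrix factorization obtained by merging two factors has
worst-case error $O(1/n)$.
\end{abstract}

\section{Introduction}

CP decomposition represents a three-way array as a sum of rank-one tensors, and its factors
are often estimated by Bayesian inference. We consider the model of Yoshida and
Watanabe \cite{YW},
\begin{equation}\label{model}
p(X|w)=\frac{1}{(2\pi)^{IJK/2}}\exp\Big(-\frac12\|X-\Phi(w)\|^2\Big),\qquad
\Phi(w)=\sum_{h=1}^H a_h\otimes b_h\otimes c_h,
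\end{equation}
where $w$ consists of the vectors $a_h\in\R^I$, $b_h\in\R^J$, $c_h\in\R^K$, and $\|\cdot\|$
is the Frobenius norm.

Let $G_n$ be the Kullback--Leibler divergence from the true distribution to the Bayes
predictive distribution after $n$ observations. For a fixed true tensor of rank $H_0\le H$,
singular learning theory \cite{W} gives
\begin{equation}\label{pointwise}
\EE[G_n]=\frac{\lambda}{n}+o\Big(\frac1n\Big),
\end{equation}
where $\lambda$ is the real log canonical threshold (RLCT). The main result of \cite{YW} is
\begin{equation}\label{yw}
\lambda\le\frac{H_0(I+J+K)-2}{2}+\min\{m_1,m_2,m_3\}.
\end{equation}
Each $m_i$ is the RLCT of a matrix factorization \cite{AW}, obtained by merging two factors
of the redundant components. The right side of \eqref{yw} does not involve the entries of the
true tensor, and it is always below $H(I+J+K)/2$. Since the true tensor is unknown, one would
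like to improve \eqref{pointwise} and \eqref{yw} to a guarantee
$\EE[G_n]\le\mathrm{const}/n$ that holds for all true tensors at once.

Several earlier results bear on this question. Watanabe and Amari \cite{WA} studied layered
models whose true parameter is at distance $n^{-1/2}$ from a singularity, and found errors of
order $1/n$ with a changed coefficient. Non-asymptotic upper bounds with an extra logarithm
are known for Bayesian estimation of low-rank matrices \cite{Al} and tensors \cite{Su}, and
Suzuki \cite{Su} asks whether the logarithm can be removed. Consistent model selection is
known to inflate the worst-case risk, as Hodges' estimator does \cite{LP,Ya}. None of these
results determines the worst-case error of \eqref{model}, in which every entry is observed,
$H$ is fixed, and the prior is smooth.

We show that this error has order $(\log n)/n$, and we find its coefficient to leading order
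in the format. The idea is as follows. The prior mass near a tensor of low rank is large,
because the redundant components can be small; this is also why \eqref{yw} is small. We
construct true tensors, close to a tensor of low rank, that can be fitted accurately only
when almost all components are large and nearly cancel. Such parameters have far less prior
mass, so the posterior prefers a fit that is biased by order $\sqrt{(\log n)/n}$.

Section 2 states the main theorem and Section 3 proves it. Section 4 treats the smallest
format in the experiments of \cite{YW} and compares tensors with matrices. Section 5 concludes.

\section{Settings and Main Result}

We order the modes so that $I\ge J\ge K\ge2$. Let $W_R$ be the set of parameters whose $3H$
vectors all have norm at most $R$. We assume that the prior density satisfies
\begin{equation}\label{prior}
c_0\mathbf 1_{W_{2R}}(w)\le\phi(w)\le C_0e^{-c_0\|w\|^2}
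\end{equation}
for some positive $R,c_0,C_0$. A Gaussian prior satisfies this for every $R$. A continuous
compactly supported prior with $\phi(0)>0$ satisfies it for every small $R$.

The true tensor $T$ belongs to $\mathcal T=\Phi(W_R)$, and the data $X_1,\dots,X_n$ are
independent with law $N(T,\mathrm{Id})$. With $\pi_n$ denoting the posterior,
\[
G_n=KL\Big(N(T,\mathrm{Id})\,\Big\|\int p(\cdot|w)\,\pi_n(dw)\Big).
\]

\begin{definition}[Worst-case coefficients]
\[
\ka=\liminf_{n\to\infty}\frac{n}{\log n}\sup_{T\in\mathcal T}\EE[G_n],\qquad
\kb=\limsup_{n\to\infty}\frac{n}{\log n}\sup_{T\in\mathcal T}\EE[G_n].
\]
\end{definition}

A uniform bound of order $1/n$, with any constant, would force $\kb=0$.

\begin{theorem}[Main Theorem]\label{main}
For every prior satisfying \eqref{prior}, the following hold.
\begin{enumerate}[(a)]
\item If $H\le I$, then
\[
\kb\le\frac{H(I+J-2)}{2}.
\]
\item If $K\ge3$ and $5\le H\le J$, then
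\[
\ka\ge\frac{(H-1)(I-4)}{2}+J-K+2.
\]
\item Along any sequence of formats with $H\le I$, $H\to\infty$, $K\to\infty$ and
$H/(JK)\to0$, both $\ka$ and $\kb$ equal
\[
(1+o(1))\,\frac{H(I+J)}{2},
\]
uniformly in the choice of priors.
\end{enumerate}
\end{theorem}

For example, let $I=J=K=N$ and let $H\le N$ be large. Then $n\EE[G_n]$ has a limit below
$3HN/2$ at each fixed tensor, while its supremum grows like $HN\log n$. The predictive
distribution $N(\bar X,\mathrm{Id})$, which uses the sample mean and ignores the rank, has
error $IJK/(2n)$ at every tensor. For large $n$, its worst case is therefore better than that
of Bayesian inference with the correct model.

\section{Proof of the Main Theorem}

\subsection{Preliminary}

The format and the prior are fixed while $n\to\infty$. The symbols $\lesssim$, $O$ and $o$
may depend on them and on fixed auxiliary choices, and are uniform in everything else. Write
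$\theta=\Phi(w)$, let $\mu$ be the prior law of $\theta$, and let $\Ball(y,r)$ be the closed
ball. The sample mean is $\bar X=T+\xi/\sqrt n$ with $\xi$ standard normal, and
\[
\pi_n(dw)=\frac{e^{-n\|\theta-\bar X\|^2/2}\phi(w)\,dw}{Z_n(\bar X)},\qquad
Z_m(y)=\int e^{-m\|\theta-y\|^2/2}\mu(d\theta).
\]
We control the posterior by comparing prior masses, as is standard for contraction rates
\cite{GGV,Ca}. By \eqref{prior}, upper bounds on prior mass may be computed as if the entries
of $w$ were i.i.d.\ centered Gaussians.

\begin{lemma}\label{masslow}
Let $x_1,\dots,x_H$ have rank at most one and norm at most $R^3$. For $0<r\le1$,
\[
\mu\Big(\Ball\Big(\sum_h x_h,r\Big)\Big)\gtrsim
r^{HK}\prod_h\min\{1,r/\|x_h\|\}^{I+J-2}.
\]
\end{lemma}

\begin{proof}
Write $x_h=\rho\,u_1\otimes u_2\otimes u_3$ with unit vectors $u_i$ and $\rho\ge0$. Put
$t=\min\{1,r/\rho\}$ and fix a small $\sigma>0$. Choose $a_h,b_h$ with norms in $[R,2R]$ and
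directions within $\sigma t$ of $u_1,u_2$. These pairs have volume $\gtrsim t^{I+J-2}$. Then
choose $c_h$ within $\sigma r$ of $\rho u_3/(\|a_h\|\|b_h\|)$, a set of volume $\gtrsim r^K$.
The resulting parameters lie in $W_{2R}$ and satisfy
$\|a_h\otimes b_h\otimes c_h-x_h\|\le r/H$.
\end{proof}

\begin{lemma}\label{massup}
If $H\le I$ and $0<\vartheta<K$, then $\mu(\Ball(y,r))\lesssim r^{H\vartheta}$ for all $y$
and $r$.
\end{lemma}

\begin{proof}
Take the Gaussian prior. Let $V_h=\spn\{a_i\otimes b_i:i<h\}$ and
$d_h=\dist(a_h\otimes b_h,V_h)$. Given all $a_h,b_h$, the map $(c_h)_h\mapsto\theta$ is linear
and multiplies $HK$-dimensional volume by $\prod_h d_h^K$. The conditional probability of the
ball is therefore
\[
\lesssim\min\Big\{1,\prod_h(r/d_h)^K\Big\}\le\prod_h(r/d_h)^\vartheta .
\]
It suffices to bound the conditional expectation of $d_h^{-\vartheta}$ given the earlier
components. We have $d_h=\|a_h\|\|b_h\|\dist(u\otimes v,V_h)$, where $u,v$ are uniform unit
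vectors independent of the norms. Both norms have finite moments of order $-\vartheta$.
Since $\dim V_h\le I-1$, the unit sphere of $V_h$ is covered by $O(t^{-(I-2)})$ balls of radius
$t<1$. A ball of radius $3t$ contains $u\otimes v$ with probability $O(t^{I+J-2})$. Hence
$P(\dist(u\otimes v,V_h)\le t)\lesssim t^J$, which is enough because $\vartheta<J$.
\end{proof}

For $H\le I$ and $T\in\mathcal T$, these lemmas give
\begin{align}
Z_n(\bar X)&\ge e^{-(1+\|\xi\|)^2/2}\mu(\Ball(T,n^{-1/2}))
\gtrsim e^{-(1+\|\xi\|)^2/2}n^{-H(I+J+K-2)/2},\label{Zlow}\\
Z_m(y)&=\int_0^\infty e^{-s}\mu\big(\Ball(y,\sqrt{2s/m})\big)\,ds
\lesssim m^{-H\vartheta/2}.\label{Zup}
\end{align}
From now on, put
\[
\nu=\sqrt{(\log n)/n},\qquad \varepsilon=\sqrt{H(I+J)}\,\nu,\qquad
\Xi_n=\{\|\xi\|\le(\log n)^{1/4}\}.
\]
Then $P(\Xi_n)\to1$, and $\|\bar X-T\|=o(\nu)$ on $\Xi_n$. In the proofs of lower bounds,
statements about the posterior are meant uniformly on $\Xi_n$.

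\begin{lemma}\label{bias}
Let $2\le H\le I$, and let $T_n\in\mathcal T$ be the true tensor at sample size $n$.
\begin{enumerate}[(a)]
\item $\int_{\|\theta-T_n\|>\varepsilon}e^{\|\theta-T_n\|}d\pi_n\le n^{-H+o(1)}$.
\item If $\pi_n(\langle U,\theta-T_n\rangle\le-\rho\nu)\to1$ for a unit tensor $U$ and a
constant $\rho>0$, then $\ka\ge\rho^2/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix $0<\beta<1/2$. For large $n$ and $\|\theta-T_n\|>\varepsilon$,
\[
\tfrac n2\|\theta-\bar X\|^2-\|\theta-T_n\|\ge(1-\beta)\tfrac n2\|\theta-T_n\|^2 .
\]
So the integral is at most $e^{-(1-2\beta)n\varepsilon^2/2}Z_{\beta n}(T_n)/Z_n(\bar X)$.
Apply \eqref{Zlow} and \eqref{Zup}, then let $\beta\to0$ and $\vartheta\to K$.

(b) Put $t=\rho\nu$ and use $KL(q\|p)\ge\int fq-\log\int e^fp$ with
$f(x)=t\langle U,x-T_n\rangle$. This gives
\[
G_n\ge-\frac{t^2}{2}-\log\int e^{t\langle U,\theta-T_n\rangle}d\pi_n .
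\]
On $\Ball(T_n,\varepsilon)$ the exponent is $O(t^2)$, and it is at most $-t^2$ with posterior
probability $1-o(1)$. By (a), the complement of the ball contributes $o(t^2)$. The integral is
thus at most $1-t^2+o(t^2)$, and $G_n\ge t^2/2-o(t^2)$ on $\Xi_n$. Elsewhere $G_n\ge0$.
\end{proof}

\subsection{Preparing for Lower Bound of $\ka$}

A decomposition of a tensor with $H$ independent slices into $H$ terms amounts to a basis of
rank-one matrices for the span of the slices. This classical fact underlies many uniqueness
results, for example \cite{DL}. We use spans that have several such bases, but only finitely
many.

For a rank-one matrix $z=bc^\top\in\R^{J\times K}$, let
$\Tan(z)=\{\dot bc^\top+b\dot c^\top:\dot b\in\R^J,\ \dot c\in\R^K\}$. This is the tangent
space of the manifold of rank-one matrices, and its dimension is $J+K-1$.

\begin{definition}[Rigid space]
A space $L$ of matrices is \emph{rigid} if it is spanned by rank-one matrices, contains only
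finitely many of them up to scale, and $L\cap\Tan(z)=\R z$ for each of them.
\end{definition}

Rigidity is preserved by adding zero rows and columns and by invertible row and column
operations. It also passes to subspaces spanned by rank-one matrices.

Let $L\subset\R^{J\times K}$ be rigid of dimension $H$. Let $\mathcal Z$ contain one
representative of each of its rank-one lines, and fix a nonempty linearly independent set
$E\subset\mathcal Z$ of \emph{marked} matrices. We call $S\subset\mathcal Z$
\emph{admissible} if $|S|=H$ and $E\subset\spn S$. Such a set need not be independent. Its
\emph{forced} elements are
\[
F(S)=\{z\in S: E\not\subset\spn(S\setminus\{z\})\}.
\]
A forced $z$ lies outside $\spn(S\setminus\{z\})$. Hence its coefficient $\alpha_{ez}$ in an
expansion $e=\sum_{z\in S}\alpha_{ez}z$ is uniquely determined, and it is nonzero for some
$e\in E$. Define
\[
D_S:\bigoplus_{z\in F(S)}\Tan(z)\to(\R^{J\times K}/L)^E,\qquad
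(\dot z)_z\mapsto\Big(\sum_{z\in F(S)}\alpha_{ez}\dot z\Big)_{e\in E},
\]
and
\[
\ell(S)=K\dim\spn S+(I-K)|F(S)|+\rank D_S,\qquad \ell_0=HK+|E|(I+J-2).
\]
These numbers do not depend on the scaling of the representatives. They will be exponents of
prior masses.

\begin{lemma}\label{key}
Let $2\le H\le I$, $\Gamma>0$ and $0\le\zeta<1$. Assume that
\begin{enumerate}[(i)]
\item $\ell(S)\ge\ell_0+\Gamma|E\setminus S|$ for every admissible $S$ with
$|E\setminus S|>\zeta|E|$;
\item for some basis $S_0\subset\mathcal Z$ of $L$, each of the $|E|$ components of $D_{S_0}$
has rank greater than $J+K-2$.
\end{enumerate}
Then $\sqrt{2\ka}\ge(1-\zeta)\sqrt{\Gamma|E|}-\sqrt{\zeta H(I+J)}$.
\end{lemma}

\begin{proof}
Normalize the elements of $\mathcal Z$ to norm one. Fix $0<\gamma<\Gamma$ and put
\[
\delta=\sqrt\gamma\,\nu,\qquad \eta=(\log n)^3/\sqrt n .
\]
Then $\nu/\eta=(\log n)^{-5/2}$ and $\delta\eta=o(n^{-1/2})$.

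\medskip\noindent(step 1) \emph{The true tensor.}
Let $P_e$ be the orthogonal projection onto $(L+\Tan(e))^\perp$. The space $(L+\Tan(e))/L$ has
dimension $J+K-2$. By (ii), a generic choice of $\dot z\in\Tan(z)$, $z\in S_0$, therefore gives
\[
P_eM_e\ne0\quad\text{for all }e\in E,\qquad\text{where }M_e=\sum_{z\in S_0}\alpha_{ez}\dot z .
\]
Put $\tau_e=1/\|P_eM_e\|$ and $U_e=\tau_eP_eM_e$. By scaling all $\dot z$, we can make the
constants $\tau_e$ as small as we like.

Extend $E$ to a basis $S_1\subset\mathcal Z$ of $L$, and set $\tau_s=\eta$ for
$s\in S_1\setminus E$. Write $s=\sum_{z\in S_0}\alpha_{sz}z$ for $s\in S_1$. Choose
orthonormal vectors $f_s\in\R^I$, $s\in S_1$, and rank-one curves
$z(\delta)=z+\delta\dot z+O(\delta^2)$. Define
\begin{align}
T_n&=\sum_{z\in S_0}\Big(\sum_{s\in S_1}\tau_s\alpha_{sz}f_s\Big)\otimes z(\delta)\notag\\
&=\sum_{e\in E}\tau_ef_e\otimes(e+\delta M_e)
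+\eta\sum_{s\in S_1\setminus E}f_s\otimes s+O(\delta\eta).\label{truth}
\end{align}
The first line shows that $T_n\in\mathcal T$ when the $\tau_e$ are small and $n$ is large.

\medskip\noindent(step 2) \emph{A biased fit with large prior mass.}
Let $U=\sum_ef_e\otimes U_e$, so that $\|U\|^2=|E|$. Write
$M_e-P_eM_e=e'+\sum_{s\in S_1}l_{es}s$ with $e'\in\Tan(e)$. Choose rank-one matrices
$\tilde e=e+\delta e'+O(\delta^2)$ for $e\in E$, and put $\tilde s=s$ for the other
$s\in S_1$. Then
\[
T_n^*:=\sum_{s\in S_1}\Big(\tau_sf_s+\delta\sum_{e\in E}\tau_el_{es}f_e\Big)\otimes\tilde s
=T_n-\delta U+O(\delta\eta).
\]
All terms of $T_n^*$ have norm at most $R^3$, and $H-|E|$ of them have norm $O(\eta)$.
Lemma \ref{masslow} gives $\mu(\Ball(T_n^*,n^{-1/2}))\ge n^{-\ell_0/2-o(1)}$, and so
\begin{equation}\label{denominator}
Z_n(\bar X)\ge n^{-(\ell_0+\gamma|E|)/2-o(1)}.
\end{equation}

\medskip\noindent(step 3) \emph{Classifying the parameters near $T_n$.}
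Let
\[
\Omega_n=\{w:\|\theta-T_n\|\le\varepsilon,\ \|w\|^2\le C_1\log n\}.
\]
If $C_1$ is large, then $\pi_n(\Omega_n)\to1$ by Lemma \ref{bias}(a), \eqref{prior} and
\eqref{denominator}. Outside a null set, we can write $\theta=\sum_hv_h\otimes y_h$ with
\[
y_h=\frac{b_hc_h^\top}{\|b_h\|\|c_h\|},\qquad v_h=\|b_h\|\|c_h\|a_h .
\]
Let $w\in\Omega_n$, so that $\|v_h\|\lesssim(\log n)^{3/2}$. Let $\theta_s$ be the contraction
of $\theta$ with $f_s$. By \eqref{truth},
\begin{equation}\label{slices}
\theta_s/\tau_s=s+r_s,\qquad r_s=O(\nu/\eta)\ \ (s\in S_1),\qquad r_e=O(\nu)\ \ (e\in E).
\end{equation}
These $H$ matrices are independent and lie in the span of the $y_h$. Thus the $y_h$ are
independent, and every unit vector of their span is within $O(\nu/\eta)$ of $L$. By
compactness, each $y_h$ is within $o(1)$ of some $z\in\mathcal Z$, after replacing
$(v_h,y_h)$ by $(-v_h,-y_h)$ if necessary.

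The tangent space at $z$ of the manifold of unit rank-one matrices meets $L$ only in $0$.
Hence $\dist(y-y',L)\gtrsim\|y-y'\|$ for points $y,y'$ of this manifold near $z$. Taking
$y=y_h$ and $y'=z$ gives $y_h=z+O(\nu/\eta)$. Taking $y'=y_{h'}$ shows that two components
cannot be near the same $z$.

We can therefore label the components by an $H$-element set $S\subset\mathcal Z$, which we
call the \emph{type} of $w$. Since $\|v_z\|\|y_z-z\|=O(1/\log n)$,
\[
\sum_{z\in S}v_z\otimes z=\sum_{e\in E}\tau_ef_e\otimes e+o(1).
\]
There are finitely many possible $S$. So for large $n$ the type is admissible, and
\begin{equation}\label{forced}
v_z=v_z^0+o(1),\qquad v_z^0=\sum_{e\in E}\tau_e\alpha_{ez}f_e\ne0\qquad(z\in F(S)),
\end{equation}
where the coefficients $\alpha_{ez}$ now refer to $S$.

\medskip\noindent(step 4) \emph{Each marked component causes a bias.}
We claim that, for $w$ of type $S$,
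\begin{equation}\label{cost}
\langle f_e\otimes U_e,\theta-T_n\rangle=-\delta+o(\nu)\qquad(e\in E\cap S).
\end{equation}
Expand $y_e$ in the basis \eqref{slices} and divide by its coefficient at $e$, which tends to
one. We obtain a rank-one matrix
\[
y=e+r_e+\sum_{s\in S_1\setminus\{e\}}t_s(s+r_s),\qquad t:=\max_s|t_s|=o(1).
\]
As $y-e$ is within $o(\|y-e\|)$ of $\Tan(e)$,
\[
\dist\Big(r_e+\sum_{s\ne e}t_ss,\ \Tan(e)\Big)=o(\nu+t).
\]
By rigidity, $S_1\setminus\{e\}$ is independent modulo $\Tan(e)$. So $t=O(\nu)$, and applying
$P_e$ gives $P_er_e=o(\nu)$. Thus $\langle U_e,\theta_e\rangle=o(\nu)$. On the other hand,
$\langle f_e\otimes U_e,T_n\rangle=\delta+o(\nu)$ by \eqref{truth}. This proves \eqref{cost}.

\medskip\noindent(step 5) \emph{The prior mass of a type.}
We show that the parameters of type $S$ have prior mass at most $n^{-\ell(S)/2+o(1)}$. Take
the Gaussian prior, and fix one of the finitely many choices of labels and signs. All $v_z$ and
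$y_z$ are independent, and $y_z$ is uniform on the unit rank-one matrices. The vector $v_z$ is
a Gaussian with random scale $\|b_z\|\|c_z\|$. Its density at $v$ is $O(\|v\|^{-I})$, and for
$\vartheta<K$ it falls in any ball of radius $r$ with probability
\begin{equation}\label{vball}
\lesssim\EE\min\{1,(r/(\|b_z\|\|c_z\|))^I\}\lesssim r^\vartheta .
\end{equation}

Put $F=F(S)$ and choose a basis $S'\subset S$ of $\spn S$. It contains $F$. Condition on the
components outside $S'$ and on $y_z$ for $z\in S'\setminus F$. Let $\Pi$ be the orthogonal
projection with kernel $\R^I\otimes\spn\{y_z:z\in S'\setminus F\}$. Then
\[
\Psi\big((v_z,y_z)_{z\in F}\big)=\Pi\sum_{z\in F}v_z\otimes y_z
\]
must lie in a prescribed ball of radius $\varepsilon$.

Consider the differential of $\Psi$ at the point where $y_z=z$ on $S'$ and $v_z=v_z^0$ on $F$.
Varying the $v_z$ produces a subspace of $\R^I\otimes L$ of dimension $I|F|$. Modulo
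$\R^I\otimes L$, varying the $y_z$ produces the tensors
$\sum_e\tau_ef_e\otimes\sum_z\alpha_{ez}\dot z$, which form a space of dimension $\rank D_S$.
So the differential has rank at least $I|F|+\rank D_S$.

By step 3, all the variables of $\Psi$ and $\Pi$ lie in an arbitrarily small neighborhood of
this point. The density of $(v_z,y_z)_{z\in F}$ is bounded there by \eqref{forced}, and $\Pi$
varies smoothly. The implicit function theorem bounds the probability of the constraint on
$\Psi$ by $O(\varepsilon^{I|F|+\rank D_S})$, uniformly in the prescribed ball.

Now condition also on the forced components. The $y_z$, $z\in S'\setminus F$, are close to a
fixed independent set, so each remaining $v_z$ is confined to a ball of radius
$O(\varepsilon)$. By \eqref{vball}, this has probability
$O(\varepsilon^{\vartheta(|S'|-|F|)})$. Multiply the two bounds and let $\vartheta\to K$.

\medskip\noindent(step 6) \emph{The posterior.}
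By \eqref{cost}, type $S$ implies $\|\theta-T_n\|^2\ge(|E\cap S|-o(1))\delta^2$. With step 5
and \eqref{denominator}, its posterior probability is at most
\[
n^{-(\ell(S)-\ell_0-\gamma|E\setminus S|)/2+o(1)}.
\]
By (i), this tends to zero if $|E\setminus S|>\zeta|E|$. For every other type, \eqref{cost}
and the Cauchy--Schwarz inequality give
\[
\langle U,\theta-T_n\rangle\le-(1-\zeta)|E|\delta+\sqrt{\zeta|E|}\,\varepsilon+o(\nu).
\]
Apply Lemma \ref{bias}(b) to $U/\sqrt{|E|}$ and any positive
$\rho<(1-\zeta)\sqrt{\gamma|E|}-\sqrt{\zeta H(I+J)}$, and let $\gamma\to\Gamma$.
\end{proof}

\subsection{Constructing Rigid Spaces}

The first space is built by Gale duality \cite{EP}. For $H=5$, it is the configuration behind
ten Berge's observation that a $5\times3\times3$ array can have six decompositions of length
five \cite{tB}.

\begin{lemma}\label{circuit}
For $H\ge5$, there is a rigid space $L\subset\R^{(H-2)\times3}$ of dimension $H$ with
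$\mathcal Z=\{z_0,\dots,z_H\}$, $z_i=b_ic_i^\top$, whose only linear relation is
$\sum_iz_i=0$. The $b_i$ span $\R^{H-2}$ and the $c_i$ span $\R^3$.
\end{lemma}

\begin{proof}
Since $H+1\ge6$, we can choose pairwise non-proportional $c_0,\dots,c_H\in\R^3$ such that no
nonzero quadratic form vanishes at all of them. Let $\mathcal C\subset\R^{H+1}$ be the
three-dimensional space of vectors $(l(c_i))_i$, where $l$ is a linear form. Let $b_i$ be the
columns of an $(H-2)\times(H+1)$ matrix with kernel $\mathcal C$. No $b_i$ is zero, since
otherwise all $c_j$ would lie on two planes through the origin. Put
$M(t)=\sum_it_ib_ic_i^\top$. Then $M(1,\dots,1)=0$.

Identify $u\in\R^3$ with the form $l=\langle u,\cdot\rangle$. Then $M(t)u=0$ means
$(t_il(c_i))_i\in\mathcal C$. If $\rank M(t)\le1$, there are thus independent forms $l_1,l_2$
and forms $l_1',l_2'$ with
\begin{equation}\label{conic}
t_il_1(c_i)=l_1'(c_i),\qquad t_il_2(c_i)=l_2'(c_i)
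\end{equation}
for all $i$. The quadratic form $l_1l_2'-l_2l_1'$ vanishes at every $c_i$, so it is zero. By
unique factorization, $l_1'=\sigma l_1$ and $l_2'=\sigma l_2$ for a scalar $\sigma$. Hence
$t_i=\sigma$ unless $l_1(c_i)=l_2(c_i)=0$, which happens for at most one $i$. So $M(t)$ is a
multiple of one $z_i$, and it is zero only for constant $t$.

If $M(t)\in\Tan(z_j)$, then $M(t)u\in\R b_j$ for $u\perp c_j$. So \eqref{conic} holds for
$i\ne j$, with independent $l_1,l_2$ vanishing at $c_j$. Again $l_1l_2'-l_2l_1'$ vanishes at
every $c_i$, including $c_j$, and the same argument gives $M(t)\in\R z_j$.
\end{proof}

With only one marked matrix, the large components in Lemma \ref{key} have nearly parallel
first factors. To reach the sharp coefficient we need many marked matrices. We use the fact
that $\sum gg^\top=\mathrm{Id}$ for every orthonormal basis. The bases below are the mutually
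unbiased bases of a relative difference set \cite{GR}; we prove the properties that we need.

\begin{lemma}\label{frames}
Let $Q\ge2$ be a power of two, $q=Q^2$ and $d=Q^3-Q+1$. There is a rigid space
$L^\circ\subset\R^{q\times q}$ of dimension $d$ whose rank-one lines are represented by
$gg^\top$, with $g$ running through $Q$ orthonormal bases. Call the $q$ matrices from one basis
a \emph{frame}. The linear relations among the $Q^3$ matrices are exactly those whose
coefficients are constant on each frame and sum to zero.
\end{lemma}

\begin{proof}
Let $\chi:\mathbb F_Q\to\{\pm1\}$ be a nontrivial additive character. Index coordinates by
$p=(x,y)\in\mathbb F_Q^2$ and put
\[
g_{uvt}(x,y)=Q^{-1}\chi(ux+vy+txy),\qquad u,v,t\in\mathbb F_Q .
\]
For each $t$ these vectors form an orthonormal basis, so the stated relations hold. Write
$\hat p=(x,y,xy)$. By Fourier expansion, the span $L^\circ$ of the $g_{uvt}g_{uvt}^\top$
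consists of the matrices $(f(\hat p+\hat p'))_{p,p'}$, where $f:\mathbb F_Q^3\to\R$ is
arbitrary. For $(a,b)\ne0$, the function $xy+(x+a)(y+b)=bx+ay+ab$ takes every value. So the
sums $\hat p+\hat p'$ miss exactly the points $(0,0,s)$ with $s\ne0$. Thus $\dim L^\circ=d$,
and there are no further relations.

Matrices in $L^\circ$ are symmetric with constant diagonal. A rank-one element is therefore a
multiple of $gg^\top$, where $g$ takes values $\pm1$, $g(0,0)=1$, and $g(p)g(p')$ depends only
on $\hat p+\hat p'$. In particular,
\[
g(x,y)g(x,y')=g(x,y+y')g(x,0),
\]
and likewise in the first variable. So $g(x,0)$ and $g(0,y)$ are characters. After
multiplying $g$ by some $\chi(ux+vy)$, we may assume that both are trivial. Then $g$ is a
character in each variable. The pairs
\[
(x,1),\ (xy,y)\qquad\text{and}\qquad(x+xy,1+y),\ (0,0)
\]
have the same value of $\hat p+\hat p'$. Hence
\[
g(x,1)g(xy,y)=g(x+xy,1+y)=g(x,1)g(x,y)g(xy,1)g(xy,y).
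\]
It follows that $g(x,y)=g(xy,1)=\chi(txy)$ for some $t$.

Finally, let $M\in L^\circ\cap\Tan(gg^\top)$ and put $M'(p,p')=g(p)M(p,p')g(p')$. This matrix
has the form $\psi_1(p)+\psi_2(p')$ and is symmetric with constant diagonal. Thus
$2M'(p,p')=M'(p,p)+M'(p',p')$ is constant, and $M\in\R gg^\top$.
\end{proof}

\begin{lemma}\label{packing}
The space $\R^{J\times K}$ contains $\lfloor J/(2q)\rfloor\lfloor K/(2q)\rfloor$ copies
$L_{ij}\subset\mathcal U_{ij}\otimes\mathcal V_{ij}$ of $L^\circ$, with
$\dim\mathcal U_{ij}=\dim\mathcal V_{ij}=q$, whose sum $\tilde L$ is direct and rigid. Each
rank-one element of $\tilde L$ lies in one copy, and
\begin{equation}\label{separate}
\tilde L\cap(\mathcal U_{ij}\otimes\R^K+\R^J\otimes\mathcal V_{ij})=L_{ij}.
\end{equation}
\end{lemma}

\begin{proof}
Divide the matrix into $2q\times2q$ blocks, leaving any remaining rows and columns zero. In
block $(i,j)$ place
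\[
\begin{pmatrix}M&iM\\ jM&ijM\end{pmatrix},\qquad M\in L^\circ .
\]
Here $\mathcal U_{ij}=\{(u,ju)\}$ in block row $i$, and $\mathcal V_{ij}=\{(v,iv)\}$ in block
column $j$. We have $\mathcal U_{ij}\cap\mathcal U_{ij'}=0$ for $j\ne j'$, so a rank-one
element cannot occupy two block columns. Similarly it cannot occupy two block rows.

An element of the left side of \eqref{separate} vanishes outside block row $i$ and block
column $j$. In a block $(i,j')$ with $j'\ne j$, its columns lie in
$\mathcal U_{ij}\cap\mathcal U_{ij'}=0$. The blocks $(i',j)$ with $i'\ne i$ vanish in the same
way. This proves \eqref{separate}, and rigidity now follows from that of $L^\circ$.
\end{proof}

\subsection{Proof of Main Theorem}

\begin{proof}
(step 1) \emph{Part (a).}
By convexity of the divergence, $G_n\le\frac12\int\|\theta-T\|^2d\pi_n$. For $0<\beta<1$,
Jensen's inequality gives
\begin{equation}\label{jensen}
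(1-\beta)\frac n2\int\|\theta-\bar X\|^2d\pi_n\le\log\frac{Z_{\beta n}(\bar X)}{Z_n(\bar X)}.
\end{equation}
By \eqref{Zlow} and \eqref{Zup}, the expectation of the right side is at most
$\frac12H(I+J+K-2-\vartheta)\log n+O(1)$, uniformly in $T$. Since
$n\EE\|\bar X-T\|^2=IJK$, Minkowski's inequality yields
\[
\kb\le\frac{H(I+J+K-2-\vartheta)}{2(1-\beta)}.
\]
Let $\beta\to0$ and $\vartheta\to K$.

\medskip\noindent(step 2) \emph{Part (b).}
Embed the space of Lemma \ref{circuit} in $\R^{J\times K}$, and take $E=\{z_0\}$ and
$\zeta=0$. The only admissible set that misses $z_0$ is $S_0=\{z_1,\dots,z_H\}$, and all its
elements are forced. Since $z_0\in\spn S_0$, the factors of $z_1,\dots,z_H$ still span
$\R^{H-2}$ and $\R^3$. Therefore
\[
\sum_{z\in S_0}\Tan(z)=\R^{H-2}\otimes\R^K+\R^J\otimes\R^3,\qquad
\rank D_{S_0}=(H-2)(K-3)+3J-H.
\]
This rank exceeds $J+K-2$ by $(H-3)(K-3)+2J-H-1>0$, so (ii) of Lemma \ref{key} holds.
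Condition (i) holds with
\[
\Gamma=\ell(S_0)-\ell_0=HI+\rank D_{S_0}-HK-(I+J-2)=(H-1)(I-4)+2(J-K)+4.
\]
Hence $\ka\ge\Gamma/2$.

\medskip\noindent(step 3) \emph{Part (c).}
Fix a power of two $Q\ge4$, and put $m=\lfloor H/d\rfloor$. Far enough along the sequence,
$m\ge1$, $K\ge2q$, and Lemma \ref{packing} provides at least $m+1$ copies of $L^\circ$. Let
$L$ be spanned by $m$ full copies and by $H-md$ independent rank-one elements of one further
copy. It is rigid of dimension $H$. In each full copy, mark one element in each of $Q-1$
frames. Then $E$ is independent, $|E|=m(Q-1)$, and
$|\mathcal Z|-H\le(m+1)(Q-1)\le2|E|$. So every admissible $S$ satisfies
\[
\dim\spn S\ge H-2|E|.
\]

Let $e\in E\setminus S$. An expansion of $e$ in $S$ is a linear relation, so its coefficients
are constant on frames. Hence the other $q-1$ elements $z=b_zc_z^\top$ of the frame of $e$
belong to $S$ and are forced, with $\alpha_{ez}=-1$. An expansion of another marked element
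$e'$ does not involve $e$, so $\alpha_{e'z}=0$ for these $z$. Let
$\mathcal U\otimes\mathcal V$ be the ambient space of their copy. The sum of their tangent
spaces contains
\[
(\spn\{b_z\}\otimes\mathcal V^\perp)\oplus(\mathcal U^\perp\otimes\spn\{c_z\}).
\]
This space has dimension $(q-1)(J+K-2q)$ and meets $L$ trivially by \eqref{separate}. Thus each
$e\in E\setminus S$ contributes $q-1$ forced elements of its own. It also contributes at least
$(q-1)(J+K-2q)$ to the rank of $D_S$, in the $e$-th component alone. With $k=|E\setminus S|$
and $2K\le I+J$, we obtain
\[
\ell(S)-\ell_0\ge k(q-1)(I+J-2q)-2|E|(I+J).
\]
So (i) holds with
\[
\zeta=1/Q,\qquad \Gamma=(q-1)(I+J-2q)-2Q(I+J),
\]
and $\Gamma$ is eventually positive. For (ii), let $S_0$ consist of the unmarked elements of the
full copies and the $H-md$ additional elements. This is a basis disjoint from $E$, so each
component of $D_{S_0}$ has rank at least $(q-1)(J+K-2q)>J+K-2$.

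Lemma \ref{key} now gives, along the sequence of formats,
\[
\liminf\sqrt{\frac{2\ka}{H(I+J)}}\ge
\Big(1-\frac1Q\Big)\sqrt{\frac{(Q^2-2Q-1)(Q-1)}{Q^3-Q+1}}-\frac1{\sqrt Q}.
\]
The right side tends to one as $Q\to\infty$. None of the bounds on $\ka$ and $\kb$ depends on
the prior, so part (a) completes the proof.
\end{proof}

\section{Discussion}

\subsection{The Smallest Format}

The first case in the experiments of \cite{YW} is $I=J=K=H=2$. It lies outside
Theorem \ref{main}(b), but the logarithm appears there too. In this case the large prior mass
comes from splitting one component into two.

\begin{proposition}
If $I=J=K=H=2$, then $1/4\le\ka\le\kb\le2$.
\end{proposition}

\begin{proof}
The upper bound is Theorem \ref{main}(a). Let $f_1,f_2$ be the standard basis, $\tau=R^3$ and
$\delta=\sqrt\gamma\,\nu$ with $0<\gamma<1/2$. Take
$T_n=\tau f_1^{\otimes3}+\delta f_2^{\otimes3}$.

Write the components as $t_h(1,p_{h1})\otimes(1,p_{h2})\otimes(1,p_{h3})$. Near $t_h=\tau/2$,
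$p_h=0$, the prior density of these coordinates is bounded below. The conditions
\[
\|p_1\|\le n^{-1/4},\qquad|t_1+t_2-\tau|\le n^{-1/2},\qquad\|t_1p_1+t_2p_2\|\le n^{-1/2}
\]
have mass $\gtrsim n^{-11/4}$ there, and they imply
$\theta=\tau f_1^{\otimes3}+O(n^{-1/2})$. So $Z_n(\bar X)\ge n^{-11/4-\gamma/2-o(1)}$.

Fix $\sigma>0$, and suppose that $\|\theta-T_n\|\le\varepsilon$ and
$|\theta_{222}|\ge\sigma\varepsilon$. The first slice is
$\theta_1=\tau f_1f_1^\top+O(\varepsilon)$. The rescaled second slice $M=\theta_2/\varepsilon$
is bounded, with $|M_{22}|\ge\sigma$. In the notation of Lemma \ref{key}, these form a
well-conditioned basis of $\spn\{y_1,y_2\}$. Hence $y_1,y_2$ correspond to the two projective
roots of
\[
\det(x\theta_1+x'M)=O(\varepsilon)x^2+(\tau M_{22}+O(\varepsilon))xx'+O(1)x'^2 .
\]
The roots are uniformly separated, and one has $x'/x=O(\varepsilon)$. Up to labels and signs,
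we get $y_1=f_1f_1^\top+O(\varepsilon)$, $v_1=\tau f_1+O(\varepsilon)$ and
$v_2=O(\varepsilon)$. By \eqref{vball}, this event has prior mass
$O(\varepsilon^{4+\vartheta})$ for every $\vartheta<2$, hence at most $n^{-3+o(1)}$. Since
$11/4+\gamma/2<3$, its posterior probability tends to zero. Apply Lemma \ref{bias}(b) with
$U=f_2^{\otimes3}$, and let $\sigma\to0$ and $\gamma\to1/2$.
\end{proof}

\subsection{Comparison with Matrix Factorization}

The numbers $m_i$ in \eqref{yw} arise from treating the product of two factors as a free
matrix. The next proposition, with $M=JK$, shows that this relaxation also removes the
logarithm.

\begin{proposition}
Let $H\le I$ and $H<M$. Replace $\Phi(w)$ in \eqref{model} by $\theta=AB^\top$, where
$A\in\R^{I\times H}$ and $B\in\R^{M\times H}$ have independent standard normal entries under
the prior. Then $\EE[G_n]=O(1/n)$, uniformly over any bounded set of true matrices $T$ of rank
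at most $H$.
\end{proposition}

\begin{proof}
It suffices to prove, uniformly in $T$ and $r>0$, that
\begin{equation}\label{double}
\mu(\Ball(T,2r))\lesssim\mu(\Ball(T,r)).
\end{equation}
Indeed, summing over dyadic shells then gives
\[
Z_{n/2}(\bar X)\le e^{\|\xi\|^2/4}Z_{n/4}(T)\lesssim e^{\|\xi\|^2/4}\mu(\Ball(T,n^{-1/2})),
\]
and the claim follows from the first inequality of \eqref{Zlow} and from \eqref{jensen} with
$\beta=1/2$. Since $\mu(\Ball(T,1))\gtrsim1$, we may assume $r\le1$.

Put $\Sigma=B^\top B$, $V=B\Sigma^{-1/2}$ and $Y=A\Sigma^{1/2}$. Then $\theta=YV^\top$, where
$V$ has orthonormal columns and is independent of $Y$. The Wishart density of $\Sigma$ is
proportional to $(\det\Sigma)^{(M-H-1)/2}e^{-\tr\Sigma/2}$. With $\alpha=(M-H-1-I)/2$ and
$P=Y^\top Y$, the density of $Y$ is thus proportional to
\[
f(Y)=\int_{\Sigma\succ0}(\det\Sigma)^\alpha e^{-\tr\Sigma/2-\tr(P\Sigma^{-1})/2}\,d\Sigma .
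\]
For fixed $\sigma>0$ and bounded $Y$,
\[
f(\sigma Y)\lesssim\int_{\Sigma\succ0}\det(\Sigma+P)^\alpha e^{-\tr\Sigma/2}\,d\Sigma
\lesssim f(Y).
\]
The first inequality uses the boundedness of $(1+x)^{-\alpha}e^{-\sigma^2x/2}$ at the
eigenvalues $x\ge0$ of $P\Sigma^{-1}$. The second restricts the integral defining $f$ to
$\Sigma\succ P$. Hence $\mu(\sigma\mathcal A)\lesssim\mu(\mathcal A)$ for subsets $\mathcal A$
of a bounded region.

Let $g=(g_1,g_2)$ range over a compact subset of $GL_I\times GL_M$, acting by
$\theta\mapsto g_1\theta g_2^\top$. For small $\sigma$, the density of $(g_1A,g_2B)$ is at most
a constant times that of $(A,B)/\sqrt\sigma$. Therefore
\begin{equation}\label{quasi}
\mu(\mathcal A)\lesssim\mu(\sigma g\mathcal A)\lesssim\mu(g\mathcal A).
\end{equation}

Next, let $N$ be an independent standard normal $I\times H$ matrix. Passing from $Y$ to $Y+rN$
replaces $\Sigma$ by $\Sigma+r^2\mathrm{Id}$ in the Gaussian mixture. As $M\ge H+1$, the density
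of $\Sigma+r^2\mathrm{Id}$ is at most $e^{H/2}$ times that of $\Sigma$. So the law of
$\theta+rNV^\top$ is at most $e^{H/2}\mu$. For each $Y$, with probability at least $1/2$, we have
$\|N\|\lesssim1$ and the $H$-th singular value satisfies $s_H(Y+rN)\gtrsim r$. This is because
each column has a normal component of variance $r^2$ orthogonal to the other columns. Thus, for
suitable positive constants $C_2,C_3$, the set
\[
\mathcal Y=\{y\in\Ball(T,C_2r):\rank y=H,\ s_H(y)\ge r/C_3\}
\]
has $\mu(\mathcal Y)\gtrsim\mu(\Ball(T,2r))$.

Choose $T'\in\Ball(T,r/2)$ of rank $H$ with $s_H(T')\gtrsim r$. By Weyl's inequality, the
nonzero singular values of any $y\in\mathcal Y$ are comparable with those of $T'$. Hence $gy=T'$
for some $g$ in a fixed compact set. For a small constant $\sigma'$, we then have
$g\Ball(y,\sigma'r)\subset\Ball(T,r)$. A bounded number of the balls $\Ball(y,\sigma'r)$ cover
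$\mathcal Y$, so \eqref{quasi} gives \eqref{double}.
\end{proof}

\subsection{Future Study}

Our bounds on the coefficient match only to leading order. For a fixed format, its exact value
and the equality $\ka=\kb$ remain open, as do most cases with $K=2$ or $H\le4$. We also have
not estimated how large $n$ must be before the logarithm is visible.

The unfavorable tensors constructed here have rank exactly $H$, although they converge to
tensors of much smaller rank, and to rank one in part (b). It would be useful to know how many
spare components, if any number suffices, restore a uniform bound of order $1/n$ over tensors
of rank $H_0$.

\section{Conclusion}

The RLCT bound for tensor decomposition cannot be improved to a uniform bound of order $1/n$
on the Bayesian generalization error, whatever constant is allowed. For $K\ge3$ and
$5\le H\le J$, the worst-case error has order $(\log n)/n$, and its coefficient is asymptotic
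to $H(I+J)/2$ as $H$ and $K$ grow.

\begin{thebibliography}{99}
\bibitem{YW} N.~Yoshida and S.~Watanabe, Upper bound of real log canonical threshold of tensor
decomposition and its application to Bayesian inference, arXiv:2303.05731 (2023).
\bibitem{W} S.~Watanabe, \emph{Algebraic Geometry and Statistical Learning Theory}, Cambridge
University Press (2009).
\bibitem{AW} M.~Aoyagi and S.~Watanabe, Stochastic complexities of reduced rank regression in
Bayesian estimation, \emph{Neural Networks} 18 (2005).
\bibitem{WA} S.~Watanabe and S.~Amari, Learning coefficients of layered models when the true
distribution mismatches the singularities, \emph{Neural Computation} 15 (2003).
\bibitem{Al} P.~Alquier, Bayesian methods for low-rank matrix estimation: short survey and
theoretical study, arXiv:1306.3862 (2013).
\bibitem{Su} T.~Suzuki, Convergence rate of Bayesian tensor estimator: optimal rate without
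restricted strong convexity, arXiv:1408.3092 (2014).
\bibitem{LP} H.~Leeb and B.~M.~P\"otscher, Sparse estimators and the oracle property, or the
return of Hodges' estimator, \emph{Journal of Econometrics} 142 (2008).
\bibitem{Ya} Y.~Yang, Can the strengths of AIC and BIC be shared?, \emph{Biometrika} 92 (2005).
\bibitem{GGV} S.~Ghosal, J.~K.~Ghosh and A.~W.~van der Vaart, Convergence rates of posterior
distributions, \emph{Annals of Statistics} 28 (2000).
\bibitem{Ca} I.~Castillo, Lower bounds for posterior rates with Gaussian process priors,
\emph{Electronic Journal of Statistics} 2 (2008).
\bibitem{DL} L.~De Lathauwer, A link between the canonical decomposition in multilinear algebra
and simultaneous matrix diagonalization, \emph{SIAM Journal on Matrix Analysis and
Applications} 28 (2006).
\bibitem{EP} D.~Eisenbud and S.~Popescu, The projective geometry of the Gale transform,
\emph{Journal of Algebra} 230 (2000).
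\bibitem{tB} J.~M.~F.~ten Berge, Partial uniqueness in CANDECOMP/PARAFAC, \emph{Journal of
Chemometrics} 18 (2004).
\bibitem{GR} C.~Godsil and A.~Roy, Equiangular lines, mutually unbiased bases, and spin models,
\emph{European Journal of Combinatorics} 30 (2009).
\end{thebibliography}

\end{document}
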